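# Volume growth of robust approximate solution sets in multiobjective fractional semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $W_\epsilon$ be the set of robust $\epsilon$-weakly efficient solutions of an uncertain multiobjective fractional semi-infinite problem. The numerators are convex and nonnegative, the denominators are concave and positive, and the robust feasible set is a convex body in $\mathbb R^n$. We ask for which $\gamma$ the inequality $\operatorname{vol}(W_{\lambda\epsilon})\le\lambda^\gamma\operatorname{vol}(W_\epsilon)$ holds for all $\lambda\ge1$, whatever the number of objectives. Suppose that each denominator varies by a factor of at most $\kappa$. For linear fractional objectives, the best exponent is exactly $\kappa n$. If the Bregman distances of the data are symmetric up to a factor $\theta\ge 1$, one can take $\gamma=6\kappa^2\theta n$. For polynomial data of degree $d$, one can take $\gamma=12\kappa^2d^2n$. For $\kappa=1$ and $n\ge2$, a construction based on Besicovitch sets shows that the orders $\theta n$ and $d^2n$ are optimal up to logarithmic factors in $\theta$ and $d$. In particular, no exponent serves all convex objectives. We apply the estimates to approximate saddle points and to inexact objective values.

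**Keywords** Robust optimization · Approximate efficient solutions · Multiobjective fractional optimization · Volume inequalities · Besicovitch sets

## 1 Introduction

Multiobjective problems are seldom solved exactly, and since the work of Loridan [1] much of their theory has been developed for approximate solutions. For fractional objectives and infinitely many uncertain constraints, Sun, Feng and Teo [2] characterized the robust $\epsilon$-weakly efficient solutions by means of approximate subdifferentials, and they derived duality and saddle point theorems. Criteria for the linear fractional case are given by Huong [3].

The tolerance does not always pass unchanged through such results. The strong duality theorem [2, Theorem 4.2] starts from the tolerance $\epsilon$ and ends with $2\epsilon$. Approximate saddle points [4,5] generally yield solutions with a larger tolerance, and so do inexact objective values. It is natural to ask how many more points are admitted when $\epsilon$ is replaced by $\lambda\epsilon$. Writing $W_\epsilon\subseteq\mathbb R^n$ for the set of robust $\epsilon$-weakly efficient solutions, we look for an inequality

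$$\operatorname{vol}(W_{\lambda\epsilon})\le\lambda^\gamma\operatorname{vol}(W_\epsilon),\qquad\lambda\ge1. \tag{1}$$

For one convex objective, (1) holds with $\gamma=n$, as one sees by shrinking $W_{\lambda\epsilon}$ towards a minimizer. This observation underlies the analysis of pure adaptive search [6]. Kneser [7] proved an inequality of the same kind for the parallel sets of an arbitrary bounded set. For several objectives, Fang and Huang [8] estimated approximate solution sets from inside and outside, and Schütze et al. [9] studied their finite representations.

We know of no estimate of the form (1) that is uniform in the number of objectives, and there is a geometric obstacle to finding one. Even for convex objectives, $W_\epsilon$ is only a union of convex sets, one for each weight vector, and each of these has to be shrunk towards its own center. Besicovitch sets show that a union of convex sets can lose almost all of its volume under such an operation.

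This paper determines how serious the obstacle is. We assume that the robust feasible set is a convex body on which each denominator varies by a factor of at most $\kappa$. The number of objectives is arbitrary.

- For linear fractional objectives, (1) holds with $\gamma=\kappa n$, and this exponent is optimal.
- If the Bregman distances of the data are symmetric up to a factor $\theta\ge1$, in the sense of [10], then (1) holds with $\gamma=6\kappa^2\theta n$. This gives $6\kappa^2n$ for quadratic data and $12\kappa^2d^2n$ for polynomial data of degree $d$, with no condition on the Hessians beyond convexity and concavity.
- For $\kappa=1$ and $n\ge2$, exponents of order $n\theta/\log\theta$ and $nd^2/\log^4d$, respectively, are necessary. Thus the scalar inequality fails for convex multiobjective problems with every exponent that depends only on $n$.

For the upper bounds, we move each point towards a weighted center of gravity of the points that nearly dominate it, and we estimate the divergence of the resulting vector field. The weight is built from the parametric function of generalized fractional programming [11]. The lower bounds use the Perron tree, in essentially the form given by Keich [12].

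Section 2 fixes the setting and collects auxiliary facts. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 treats saddle points and perturbations, and Sect. 6 lists what remains open.

## 2 Preliminaries

A convex body is a compact convex set with nonempty interior. We write vol for Lebesgue outer measure, $a_+:=\max\{a,0\}$ and $e:=(1,\dots,1)$. The following classical facts will be needed.

**Lemma 2.1**

(i) [13] *A Lipschitz vector field $X$ on a convex body $F$ is differentiable almost everywhere, and $\int_F\operatorname{div}X=\int_{\partial F}\langle X,\nu\rangle$, where $\nu$ is the outer unit normal.*

(ii) (Markov, see [14]) *If $Q$ is a polynomial of degree at most $k$ with $0\le Q\le1$ on $[0,1]$, then $|Q'|\le k^2$ on $[0,1]$.*

(iii) (Bernstein, see [15, Theorem 8.2]) *Let $h$ be analytic, with $|h|\le K$, inside the ellipse with foci $\pm1$ whose semi-axes have sum $\varrho>1$. Then, for each $k$, some polynomial of degree at most $k$ differs from $h$ by at most $2K\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.*

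If a convex function $\varphi$ is differentiable at $x$, its Bregman distance is

$$D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ge0.$$

**Definition 2.1** Let $\theta\ge0$. A convex function $\varphi$ is *$\theta$-balanced* on a convex set if $D_\varphi(y,x)\le\theta D_\varphi(x,y)$ for all interior points $x,y$ at which $\varphi$ is differentiable.

The least such $\theta$ is the reciprocal of the symmetry coefficient of [10]. Affine functions are $0$-balanced. For differentiable functions, the property is preserved by nonnegative linear combinations and affine substitutions. Powers are studied in detail in [16]; we include the short proof of the bound that we use.

**Lemma 2.2**

(i) *A polynomial of degree at most $d$, $d\ge2$, that is convex on a convex body is $(2(d-1)^2-1)$-balanced there.*

(ii) *For even $q\ge2$, the function $a\mapsto a^q$ is $2q$-balanced on $\mathbb R$.*

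*Proof* Let $w(\tau)\ge0$ be the second derivative of $\tau\mapsto\varphi(x+\tau(y-x))$ on $[0,1]$. Then

$$D_\varphi(y,x)=\int_0^1(1-\tau)w\,d\tau,\qquad D_\varphi(x,y)=\int_0^1\tau w\,d\tau .$$

We may assume that $w\not\equiv0$ and normalize $w$ to be a probability density. If $\bar\tau$ is its mean, the quotient of the two distances is $1/\bar\tau-1$.

(i) Lemma 2.1(ii), applied to the distribution function, gives $w\le(d-1)^2$. Hence $\bar\tau\ge1/(2(d-1)^2)$.

(ii) Here $w$ is proportional to $|\tau-\tau_0|^{q-2}$ for some $\tau_0\in\mathbb R$. If $\tau_0\le1/2$, then $\bar\tau\ge1/2$. Otherwise put $\tau_1:=\min\{\tau_0,1\}$. The function $w/(\tau_1-\tau)^{q-2}$ is nondecreasing on $[0,\tau_1)$. So the conditional mean on $[0,\tau_1]$ is at least the mean of the density proportional to $(\tau_1-\tau)^{q-2}$, which is $\tau_1/q$. Mass to the right of $\tau_1$ only raises the mean. Hence $\bar\tau\ge1/(2q)$. □

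As in [2], we consider the problem

$$\text{(UMFP)}\qquad\min_{x\in C}\left\{\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)\ \Big|\ h_t(x,v_t)\le0,\ t\in T\right\},$$

with uncertain parameters $v_t\in V_t$. Its robust feasible set is

$$F:=\{x\in C\mid h_t(x,v_t)\le0\ \text{ for all }v_t\in V_t,\ t\in T\}.$$

The following is assumed throughout.

**(A)** $F$ is a convex body in $\mathbb R^n$. On $F$, each $f_i$ is convex and nonnegative, each $g_i$ is concave and positive, and all of these functions are Lipschitz.

The Lipschitz property is automatic when the functions are convex or concave on all of $\mathbb R^n$, as in [2]. Conversely, functions as in (A) have such extensions. The words *affine*, *polynomial* and *balanced* will refer to the restrictions to $F$. A compact convex $F$ without interior points can be treated in its affine hull. Every convex body occurs as $F$ (take $C=F$ and $h_t=0$), and no constraint qualification is required. We put

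$$r_i:=\frac{f_i}{g_i},\qquad\kappa:=\max_i\frac{\max_Fg_i}{\min_Fg_i}.$$

**Definition 2.2** Let $\epsilon\in\operatorname{int}\mathbb R^p_+$. The set $W_\epsilon$ of *robust $\epsilon$-weakly efficient solutions* consists of those $x\in F$ for which no $y\in F$ satisfies $r_i(y)<r_i(x)-\epsilon_i$ for all $i$. A number $\gamma$ is a *growth exponent* of (UMFP) if (1) holds for all $\epsilon\in\operatorname{int}\mathbb R^p_+$ and all $\lambda\ge1$.

We use the standard merit function (see, e.g., [17])

$$u(x):=\max_{y\in F}\min_i\frac{r_i(x)-r_i(y)}{\epsilon_i}. \tag{2}$$

It is nonnegative and Lipschitz, and $W_{\lambda\epsilon}=\{x\in F\mid u(x)\le\lambda\}$. Since $u$ vanishes at a minimizer of $r_1$, we have $\operatorname{vol}(W_\epsilon)>0$.

## 3 Volume growth of robust approximate solution sets

Fix $\epsilon$. Divide $f_i$ and $g_i$ by $\min_Fg_i$, and then divide $f_i$ by $\epsilon_i$. This affects neither $\kappa$ nor balancedness, so in this section we may assume that

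$$\epsilon=e,\qquad1\le g_i\le\kappa\ \text{ on }F.$$

By a *test function* we mean a nonnegative, nonincreasing function $\chi\in C^1(\mathbb R)$.

**Lemma 3.1** *Inequality* (1) *holds if every test function satisfies*

$$\int_Fu\,|\chi'(u)|\,dx\le\gamma\int_F\chi(u)\,dx. \tag{3}$$

*Proof* Let $\chi_0$ be a test function and put $I(\lambda):=\int_F\chi_0(u/\lambda)\,dx$. With $\chi=\chi_0(\cdot/\lambda)$, inequality (3) reads $\lambda I'(\lambda)\le\gamma I(\lambda)$. Hence $I(\lambda)\le\lambda^\gamma I(1)$ for $\lambda\ge1$. Now let $\chi_0$ decrease to the indicator function of $(-\infty,1]$. □

We next construct the vector field. For $x\in F$, the function

$$\varphi_i^x:=f_i-r_i(x)g_i$$

is convex and vanishes at $x$. We denote its Bregman distance by $D_i$, so that $D_i=D_{f_i}+r_i(x)D_{-g_i}$. Fix $\delta>0$ and $m\ge1$, and put

$$s(x,y):=\delta-\max_i\varphi_i^x(y),\qquad Z(x):=\int_Fs(x,y)_+^m\,dy,\qquad\alpha:=\frac m{m+n}.$$

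The function $s$ is Lipschitz on $F\times F$ and concave in $y$, and $s(x,x)=\delta$. Hence $Z$ is Lipschitz and bounded away from zero.

For fixed $x$, let $\mathbb E$ denote expectation in $y$ with respect to the density $s^m/Z(x)$ on $\{y\in F\mid s(x,y)>0\}$. Define

$$c(x):=\mathbb E\,y,\qquad\bar s(x):=\mathbb E\,s,\qquad S(x):=\max_{y\in F}s(x,y).$$

Then $c$ is a Lipschitz map from $F$ into $F$. Inside an expectation, $i=i(x,y)$ denotes the least index that maximizes $\varphi_i^x(y)$, and

$$\rho:=\frac{g_i(y)}{g_i(x)}\in[\kappa^{-1},\kappa].$$

Wherever a maximum of finitely many functions and these functions themselves are differentiable, the gradient of the maximum equals that of each active function. Since $\nabla\varphi_i^x(x)=g_i(x)\nabla r_i(x)$, we have almost everywhere

$$\nabla_ys=-\nabla\varphi_i^x(y),\qquad\nabla_xs=g_i(y)\nabla r_i(x)=\rho\,\nabla\varphi_i^x(x). \tag{4}$$

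The first identity holds for every $x$ and almost every $y$.

The first estimate below is an analogue of a familiar bound for Boltzmann distributions on convex bodies [18].

**Lemma 3.2** *For every $x\in F$,*

$$\bar s\ge\alpha S\ge\alpha u(x),\qquad m\,\mathbb E\,\frac{D_i(x,y)+\delta}{s}\le n+m. \tag{5}$$

*Proof* Let $y_0\in F$. The field $y\mapsto s_+^m(y-y_0)$ has nonnegative flux through $\partial F$. By Lemma 2.1(i) and (4),

$$m\,\mathbb E\,\frac{\langle\nabla\varphi_i^x(y),y-y_0\rangle}{s}\le n. \tag{6}$$

First let $y_0$ maximize $s(x,\cdot)$. By concavity, the numerator in (6) is at least $S-s$. Hence $\mathbb E(S/s)\le1/\alpha$, and Jensen's inequality gives $\bar s\ge\alpha S$. If $y$ attains the maximum in (2), then

$$-\varphi_j^x(y)=(r_j(x)-r_j(y))g_j(y)\ge u(x)\quad\text{for all }j.$$

Thus $S\ge u(x)$.

Next let $y_0=x$. The numerator in (6) is then $D_i(x,y)+\varphi_i^x(y)=D_i(x,y)+\delta-s$. This gives the last inequality in (5). □

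The next lemma is the main step. The divergence of $c$ involves $D_i(y,x)$, whereas Lemma 3.2 controls $D_i(x,y)$. Balancedness connects the two.

**Lemma 3.3** *Let all $f_i$ and $-g_i$ be $\theta$-balanced, $\theta\ge0$, and put*

$$\Delta_m(x):=m\,\mathbb E\left[\rho\,\frac{s-\bar s}{s}\right].$$

*Then $\Delta_m\le(\kappa-\kappa^{-1})\alpha n$, and every test function satisfies*

$$\int_F\Big(\frac{\alpha u}{\kappa}-\delta\Big)|\chi'(u)|\,dx\le\int_F\big(n+\kappa\theta(n+m)+\Delta_m\big)\chi(u)\,dx. \tag{7}$$

*Proof* By (5), $(s-\bar s)/s\le1-\alpha$ wherever $s>0$. By Jensen's inequality, $\mathbb E[(s-\bar s)/s]\le0$. Writing $\rho=\kappa^{-1}+(\rho-\kappa^{-1})$, we obtain

$$\Delta_m\le m(\kappa-\kappa^{-1})(1-\alpha)=(\kappa-\kappa^{-1})\alpha n.$$

Put $X(x):=c(x)-x$. The following computations are valid for almost every $x\in F$, by the theorems of Rademacher and Fubini. Convexity of $\varphi_j^x$ and concavity of $s(x,\cdot)$ give, for every $j$,

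$$\langle\nabla\varphi_j^x(x),X\rangle\le\varphi_j^x(c)\le\delta-s(x,c)\le\delta-\bar s. \tag{8}$$

Dividing by $g_j(x)\in[1,\kappa]$ and using (5), we get $\langle\nabla r_j,X\rangle\le\delta-\alpha u/\kappa$. By (2), $u(x')-u(x)\le\max_j(r_j(x')-r_j(x))$ for all $x'\in F$. Therefore

$$\langle\nabla u,X\rangle\le\delta-\frac{\alpha u}{\kappa}. \tag{9}$$

Since $s_+^m$ is Lipschitz, we may differentiate $Z$ and $Zc=\int_Fy\,s_+^m\,dy$ under the integral sign. By (4),

$$\operatorname{div}c=\frac1Z\int_F\langle\nabla_x(s_+^m),y-c\rangle\,dy=m\,\mathbb E\left[\frac\rho s\,\langle\nabla\varphi_i^x(x),y-c\rangle\right].$$

For the active index $i$,

$$\langle\nabla\varphi_i^x(x),y-x\rangle=\varphi_i^x(y)-D_i(y,x)=\delta-s-D_i(y,x).$$

Subtracting (8) with $j=i$ yields

$$\langle\nabla\varphi_i^x(x),y-c\rangle\ge\bar s-s-D_i(y,x).$$

Balancedness implies that

$$D_i(y,x)\le\theta\,(D_i(x,y)+\delta). \tag{10}$$

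Together with $\rho\le\kappa$ and (5), this gives

$$-\operatorname{div}X=n-\operatorname{div}c\le n+\kappa\theta(n+m)+\Delta_m. \tag{11}$$

Finally, $\langle X,\nu\rangle\le0$ on $\partial F$, because $c(x)\in F$. Lemma 2.1(i), applied to $\chi(u)X$, shows that

$$\int_F\chi'(u)\langle\nabla u,X\rangle\,dx\le-\int_F\chi(u)\operatorname{div}X\,dx.$$

Since $\chi'\le0\le\chi$, inequality (7) follows from (9) and (11). □

We can now prove the general upper bound.

**Theorem 3.1** *Assume* (A). *If all $f_i$ and $-g_i$ are $\theta$-balanced, $\theta\ge1$, then $6\kappa^2\theta n$ is a growth exponent of* (UMFP). *In particular, $6\kappa^2n$ is a growth exponent if all $f_i$ and $g_i$ are quadratic, and $12\kappa^2d^2n$ is one if they are polynomials of degree at most $d$.*

*Proof* Take $m=n$ in Lemma 3.3, so that $\alpha=1/2$. Insert the bound for $\Delta_m$ into (7) and let $\delta\to0$. We obtain (3) with

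$$\gamma=n(4\kappa^2\theta+\kappa^2+2\kappa-1)\le6\kappa^2\theta n.$$

Now apply Lemma 3.1 and Lemma 2.2(i). □

**Remark 3.1** Only (10) was used, and only where $s>0$. This also covers the nonsmooth ratios with $f_i(x)=\|A_ix-b_i\|$ and $g_i$ affine, where the norm is Euclidean. If $\psi$ is the angle between $A_ix-b_i$ and $A_iy-b_i$, then

$$D_i(y,x)=f_i(y)(1-\cos\psi),\qquad D_i(x,y)=f_i(x)(1-\cos\psi).$$

Moreover, $s>0$ implies $f_i(y)\le\delta+\kappa f_i(x)$. So (10) holds with $\theta=\max\{2,\kappa\}$.

For linear fractional objectives, the same field gives the exact exponent when $m\to\infty$.

**Theorem 3.2** *Assume* (A). *If all $f_i$ and $g_i$ are affine, then $\kappa n$ is a growth exponent of* (UMFP).

*Proof* Suppose first that $F$ is a polytope. Fix $\delta>0$ and $x\in F$. We claim that $\Delta_m(x)\to0$ as $m\to\infty$.

Put $\tau(y):=1-s(x,y)/S\ge0$. Let $\mu_1$ and $\mu_2$ be the images under $\tau$ of the measures $dy$ and $\rho\,dy$ on $F$. They do not depend on $m$. With $\bar\tau_m:=\mathbb E\,\tau$ and all integrals taken over $[0,1)$,

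$$\Delta_m(x)=\frac{m\int(\bar\tau_m-\tau)(1-\tau)^{m-1}\,d\mu_2}{\int(1-\tau)^m\,d\mu_1}. \tag{12}$$

The set $F$ splits into finitely many polytopes on whose interiors $\tau$ and $\rho$ are affine. For such a polytope $P$, the integral of an affine function over $P\cap\{\tau\le a\}$ is a polynomial in $a$ between consecutive values of $\tau$ at the vertices. Hence $\mu_1[0,a]$ and $\mu_2[0,a]$ are polynomials in $a$ for small $a\ge0$.

These polynomials are positive for small $a>0$, and their quotient lies in $[\kappa^{-1},\kappa]$. Their lowest order terms are therefore $c_1a^k$ and $c_2a^k$, with $c_1,c_2>0$ and the same integer $k\ge0$. The beta integral now gives, for $j=1,2$,

$$m^k\int(1-\tau)^m\,d\mu_j\to c_j\,k!,\qquad m^{k+1}\int\tau(1-\tau)^m\,d\mu_j\to c_j\,k\cdot k!,$$

since values of $\tau$ bounded away from zero contribute exponentially little. The same limits hold with the exponent $m-1$. Thus $m\bar\tau_m\to k$, and (12) tends to $(kc_2-kc_2)/c_1=0$. This proves the claim.

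Apply (7) with $\theta=0$ and let $m\to\infty$. Then $\alpha\to1$. Since $\Delta_m\le\kappa n$, Fatou's lemma gives $\limsup_m\int_F\Delta_m\chi(u)\,dx\le0$. Letting $\delta\to0$ afterwards, we obtain (3) with $\gamma=\kappa n$.

For a general $F$, choose polytopes $F_j\subseteq F$ that converge to $F$ in the Hausdorff metric. The merit functions $u_j$ of the problems restricted to $F_j$ satisfy $\max_{F_j}|u_j-u|\to0$, and $\operatorname{vol}(F\setminus F_j)\to0$. So (3) passes to the limit, and Lemma 3.1 applies. □

The exponent in Theorem 3.2 cannot be lowered for any $n$ and $\kappa$.

**Example 3.1** Let $F$ be the pyramid

$$P:=\{x\in\mathbb R^n\mid0\le x_j\le x_n\le1,\ j=1,\dots,n\}.$$

Take $p=1$, $f_1(x)=x_n$ and $g_1(x)=1+(\kappa-1)x_n$. For $0<a\le1$ and $\epsilon=a/(1+(\kappa-1)a)$, we have $\operatorname{vol}(W_\epsilon)=a^n/n$. Hence

$$\frac{d\log\operatorname{vol}(W_\epsilon)}{d\log\epsilon}=n(1+(\kappa-1)a),$$

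which tends to $\kappa n$ as $a\to1$.

## 4 Lower bounds for the growth exponent

For a single convex objective, the exponent $n$ needs no balancedness. One might therefore suspect that $\theta$ enters Theorem 3.1 only through the method of proof. We show that it is needed. In this section, $n\ge2$ and all denominators equal $1$.

We start with a family of lines of Perron type, cf. [12]. Fix an integer $N\ge1$. For $a\in[0,1)$, write $a=\sum_{j\ge1}\delta_j(a)2^{-j}$ in binary, using the terminating expansion when there is one. Put

$$b(a):=\sum_{j\ge1}\delta_j(a)2^{-j}\Big(1-\frac jN\Big)_+,\qquad\ell_a(z):=b(a)+az.$$

We call $\xi\in\mathbb R$ *free at height $z$* if $\inf_a|\xi-\ell_a(z)|>0$ and there is $\beta\in[0,1]$ such that

$$(\xi-\ell_a(z))(\beta-a)\ge0\quad\text{for all }a\in[0,1).$$

In that case, for all sufficiently small $\eta>0$,

$$|\xi-\beta\eta-\ell_a(z-\eta)|\le|\xi-\ell_a(z)|\quad\text{for all }a\in[0,1). \tag{13}$$

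Thus a free point can be moved downwards without moving away from any line.

**Lemma 4.1**

(i) *The function $b$ is nondecreasing. For $z>0$, the set $E(z):=\{\ell_a(z)\mid a\in[0,1)\}$ is a finite union of intervals of total length $z$, and every point outside its closure is free at height $z$.*

(ii) *For $-1\le z<0$, every point outside a set $B(z)$ of length at most $4/N$ is free at height $z$.*

*Proof* If $w_1\ge w_2\ge\dots\ge0$, then $a\mapsto\sum_j\delta_j(a)2^{-j}w_j$ is nondecreasing. This follows by considering the first digit at which two numbers differ.

(i) By this observation, $b$ is nondecreasing. It is also constant on each dyadic interval of length $2^{-N}$. So $a\mapsto\ell_a(z)$ is increasing and piecewise affine with slope $z$. For $\xi$ outside the closure of $E(z)$, take $\beta:=\sup\{a\mid\ell_a(z)<\xi\}$, with $\sup\emptyset:=0$.

(ii) Choose $k\in\{1,\dots,N\}$ with $(k-1)/N\le1+z<k/N$. Then

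$$\ell_a(z)=\sum_j\delta_j(a)2^{-j}w_j,\qquad w_j:=z+(1-j/N)_+ .$$

The numbers $w_j$ with $j<k$ are nonnegative and nonincreasing. So the partial sum $\pi(a)$ over $j<k$ is nondecreasing in $a$, and it takes at most $2^{k-1}$ values. For $j\ge k$ we have $|w_j|\le(j-k+1)/N$. Hence

$$|\ell_a(z)-\pi(a)|\le\frac1N\sum_{j\ge k}2^{-j}(j-k+1)=\frac{2^{2-k}}N.$$

Let $B(z)$ be the closed $2^{2-k}/N$-neighborhood of the range of $\pi$. Its length is at most $4/N$. If $\xi\notin B(z)$, then $\xi-\ell_a(z)$ is bounded away from zero and has the sign of $\xi-\pi(a)$. Take $\beta:=\sup\{a\mid\pi(a)<\xi\}$. □

We now attach objectives to these lines.

**Lemma 4.2** *Let $0<\sigma\le1/6$ and let $q\ge2$ be even. Let $R\in C^2[-1,5\sigma]$ satisfy $R>0$, $R'>0$ and*

$$RR''\ge\Big(2+\frac1{q-1}\Big)(R')^2,\qquad4\sigma R(4\sigma)\ge R(-1). \tag{14}$$

*On the box $F:=[-2,2]^{n-1}\times[-1,5\sigma]$, with points $x=(\xi,z)$, consider*

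$$f_{\mathbf a}(\xi,z):=1+z+M\,R(z)^q\sum_{j=1}^{n-1}\big(\xi_j-\ell_{a_j}(z)\big)^q,\qquad\mathbf a\in[0,1)^{n-1},\quad M>0.$$

*These functions are convex and nonnegative on $F$. For suitable $N$ and $M$, finitely many of them form a problem such that, with $\epsilon=(1+4\sigma)e$,*

$$\operatorname{vol}(W_{(1+2\sigma)\epsilon})\ge(6/5)^n\operatorname{vol}(W_\epsilon). \tag{15}$$

*Every growth exponent of this problem is at least $n/(11\sigma)$.*

*Proof* Consider $\Psi(\zeta,z):=R(z)^q\zeta^q$. The diagonal entries of its Hessian are nonnegative, and the determinant is

$$q^2(R\zeta)^{2q-2}\big[(q-1)RR''-(2q-1)(R')^2\big]\ge0.$$

So $\Psi$ is convex, and so is each $f_{\mathbf a}$. Nonnegativity is clear.

We first study the merit function of the whole family,

$$u_M(x):=\sup_{y\in F}\inf_{\mathbf a}\big(f_{\mathbf a}(x)-f_{\mathbf a}(y)\big).$$

Put

$$G:=\{(\xi,z)\mid0<z\le5\sigma,\ \xi\in E(z)^{n-1}\},$$

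$$B:=\{(\xi,z)\in F\mid z<0,\ \xi_j\in B(z)\text{ for some }j\}.$$

Since $|\ell_a|<2$ on $[-1,5\sigma]$, we have $G\subseteq F$. By Lemma 4.1,

$$\operatorname{vol}(G\cap\{z\le h\})=\frac{h^n}n\quad(0<h\le5\sigma),\qquad\operatorname{vol}(B)\le\frac{(n-1)4^{n-1}}N. \tag{16}$$

*Step 1: $u_M\le1+z$ on $G$.* A point $x\in G$ has $\xi_j=\ell_{\beta_j}(z)$ for some $\boldsymbol\beta\in[0,1)^{n-1}$. Then $f_{\boldsymbol\beta}(x)=1+z$, while $f_{\boldsymbol\beta}\ge0$ on $F$.

*Step 2: $u_M=1+z$ on $G\cap\{z\ge4\sigma\}$.* With $\boldsymbol\beta$ as above, let

$$y:=(\ell_{\beta_1}(-1),\dots,\ell_{\beta_{n-1}}(-1),-1)\in F.$$

For $a,\beta\in[0,1)$, the differences $b(\beta)-b(a)$ and $\beta-a$ do not have opposite signs. Since $0<z\le1$,

$$|\ell_\beta(-1)-\ell_a(-1)|\le\max\{|b(\beta)-b(a)|,\,|\beta-a|\}\le\frac{|\ell_\beta(z)-\ell_a(z)|}z.$$

By (14), $R(-1)/z\le R(4\sigma)\le R(z)$. So none of the terms $R(z)^q(\xi_j-\ell_{a_j}(z))^q$ increases when $x$ is replaced by $y$. Hence $f_{\mathbf a}(x)-f_{\mathbf a}(y)\ge1+z$ for all $\mathbf a$.

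*Step 3: $u_M\to\infty$ almost everywhere on $F\setminus(G\cup B)$ as $M\to\infty$.* By Lemma 4.1, almost every such $x$ is an interior point of $F$ with the following two properties. At least one coordinate $\xi_{j_0}$ is free at height $z$. Every coordinate that is not free has the form $\xi_j=\ell_{\beta_j}(z)$, and this occurs only if $z>0$.

For a free coordinate, choose $\beta_j$ as in (13). For any other coordinate, (13) also holds with $\beta=\beta_j$ and $\eta\le z$, because $b$ is nondecreasing. Fix a small $\eta>0$, independent of $M$, such that all these inequalities hold and $y:=(\xi-\eta\boldsymbol\beta,z-\eta)\in F$. Then, for every $\mathbf a$,

$$f_{\mathbf a}(x)-f_{\mathbf a}(y)\ge M\big(R(z)^q-R(z-\eta)^q\big)\inf_a|\xi_{j_0}-\ell_a(z)|^q.$$

The right-hand side is a positive multiple of $M$.

*Step 4: passage to a finite family.* By Steps 2 and 3, (16) and dominated convergence,

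$$\limsup_{M\to\infty}\operatorname{vol}\{u_M\le1+4\sigma\}\le\frac{(4\sigma)^n}n+\frac{(n-1)4^{n-1}}N.$$

We have $\operatorname{vol}(G)=(5\sigma)^n/n$ and $4/5<5/6$. So we can fix first $N$ and then $M$ such that

$$\operatorname{vol}\{u_M\le1+4\sigma\}\le(5/6)^n\operatorname{vol}(G).$$

Keep only those $\mathbf a$ whose entries have at most $k$ binary digits. Truncating the entries of an arbitrary $\mathbf a$ after $k$ digits changes $f_{\mathbf a}$ by an amount that tends to zero as $k\to\infty$, uniformly in $\mathbf a$ and on $F$. So, for large $k$, the merit function $\tilde u$ of the finite family, formed with the tolerance vector $e$, satisfies $u_M\le\tilde u\le u_M+\sigma$.

For this finite problem, $W_\epsilon\subseteq\{u_M\le1+4\sigma\}$. By Step 1, on $G$ we have

$$\tilde u\le1+6\sigma\le(1+2\sigma)(1+4\sigma),$$

so $G\subseteq W_{(1+2\sigma)\epsilon}$. This proves (15). A growth exponent $\gamma$ must then satisfy $(1+2\sigma)^\gamma\ge(6/5)^n$, whence $\gamma\ge n\log(6/5)/(2\sigma)\ge n/(11\sigma)$. □

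Two choices of $R$ give the lower bounds.

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that, for every $n\ge2$, the following problems exist. Each satisfies* (A) *and has finitely many objectives, all with $g_i=1$.*

(i) *For every $\theta\ge1$, a problem with $\theta$-balanced $f_i$ whose growth exponents are all at least $c_0n\theta/\log(2\theta)$.*

(ii) *For every $d\ge2$, a problem with polynomial $f_i$ of degree at most $d$ whose growth exponents are all at least $c_0nd^2/\log^4d$.*

(iii) *For every $\lambda>1$, a problem with polynomial $f_i$ such that $\operatorname{vol}(W_{\lambda\epsilon})\ge(6/5)^n\operatorname{vol}(W_\epsilon)$ for some $\epsilon$.*

*Proof* For bounded $\theta$ or $d$, Example 3.1 with $\kappa=1$ suffices. So in (i) and (ii) we may assume that these parameters are large.

(i) Let $q$ be the least even integer with $q\ge\log_2\theta$, and put $\sigma:=4q/\theta\le1/6$. Take

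$$R(z):=(6\sigma-z)^{-(1-1/q)}.$$

The first condition in (14) holds with equality. The second holds because $2^q\ge1/(2\sigma)$, and so

$$\frac{R(4\sigma)}{R(-1)}\ge\frac{(2\sigma)^{1/q}}{2\sigma}\ge\frac1{4\sigma}.$$

Put $w:=6\sigma-z\in[\sigma,2]$ and $\psi(a):=a^q$. In the affine coordinates $(\zeta,w)$, we have $\Psi=w\,\psi(\zeta/w)$. Direct differentiation gives

$$D_\Psi\big((\zeta',w'),(\zeta,w)\big)=w'\,D_\psi(\zeta'/w',\zeta/w).$$

By Lemma 2.2(ii), $\Psi$ is balanced with constant $(2/\sigma)\cdot2q=\theta$. Hence every $f_{\mathbf a}$ is $\theta$-balanced, whatever $N$ and $M$ are. Lemma 4.2 gives $\gamma\ge n\theta/(44q)$.

(ii) Let $0<\sigma\le1/6$, and let $q$ be the least even integer with $q\ge4\log_2(1/\sigma)$. Then $q\ge12$. The function $R_0(z):=(6\sigma-z)^{-(1-2/q)}$ satisfies

$$R_0R_0''=\Big(2+\frac2{q-2}\Big)(R_0')^2,\qquad4\sigma R_0(4\sigma)\ge\sqrt2\,R_0(-1).$$

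Moreover, $R_0$, $R_0'$ and $R_0''$ are all at least $1/8$ on $[-1,5\sigma]$.

Put $\eta:=1/(12q)$. Suppose that $R$, $R'$ and $R''$ approximate these three functions with relative error at most $\eta$. Then $R>0$, $R'>0$ and (14) holds, because $(1-\eta)/(1+\eta)\ge1/\sqrt2$ and

$$\Big(2+\frac2{q-2}\Big)\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge2+\frac2{q-2}-12\eta>2+\frac1{q-1}.$$

To find a polynomial $R$ of this kind, it suffices to approximate $R_0''$ uniformly within $\eta/16$ and integrate twice, matching $R_0$ and $R_0'$ at $-1$.

Map $[-1,5\sigma]$ affinely onto $[-1,1]$ and apply Lemma 2.1(iii) with $\varrho=1+\sqrt\sigma$. The semi-major axis of the ellipse is at most $1+\sigma/2$. So, inside it, $\operatorname{Re}(6\sigma-z)\ge\sigma/2$ and $|R_0''|\le16\sigma^{-3}$. We obtain a polynomial $R$ of degree $O(\sigma^{-1/2}\log(1/\sigma))$. Each $f_{\mathbf a}$ is then a polynomial of degree at most

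$$q(1+\deg R)=O\big(\sigma^{-1/2}\log^2(1/\sigma)\big),$$

with absolute constants. For large $d$, this is at most $d$ if $\sigma=C_0d^{-2}\log^4d$, where $C_0$ is a sufficiently large absolute constant. Lemma 4.2 gives the assertion.

(iii) Use the polynomial $R$ from (ii) with $\sigma:=\min\{1/6,(\lambda-1)/2\}$, and apply (15). □

**Remark 4.1** For $\kappa=1$ and $n\ge2$, Theorems 3.1 and 4.1 show that the best exponent for polynomials of degree $d$ lies between $c_0nd^2/\log^4d$ and $12nd^2$. The examples use very many objectives. They do not decide what happens for a small fixed $p$.

## 5 Robust approximate saddle points and perturbations

We return to two sources of enlarged tolerances. The Lagrangian introduced in [2] is

$$L_\mu(x,\eta,v):=\big(f_i(x)-\mu_ig_i(x)\big)_{i=1}^p+\sum_{t\in T}\eta_th_t(x,v_t)\,e,$$

where $\eta=(\eta_t)_{t\in T}$ is nonnegative with finite support and $v_t\in V_t$. Write $w\prec w'$ if $w_i<w_i'$ for all $i$.

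**Definition 5.1** [2] Let $\bar x\in F$, $\bar\mu_i:=r_i(\bar x)-\epsilon_i$ and $\bar\epsilon_i:=\epsilon_ig_i(\bar x)$. The triple $(\bar x,\bar\eta,\bar v)$ is a *robust $\epsilon$-weak saddle point* if

$$L_{\bar\mu}(x,\bar\eta,\bar v)+\bar\epsilon\not\prec L_{\bar\mu}(\bar x,\bar\eta,\bar v)\not\prec L_{\bar\mu}(\bar x,\eta,v)-\bar\epsilon$$

for all $x\in C$ and all $\eta$, $v$ as above. We denote by $\Sigma_\epsilon$ the set of points $\bar x\in F$ that occur in such triples.

**Corollary 5.1** *Assume* (A), *and let $\gamma$ be a growth exponent of* (UMFP). *Put*

$$\omega:=\frac{\max_i\max_F\epsilon_ig_i}{\min_i\min_F\epsilon_ig_i}.$$

*Then $\Sigma_\epsilon\subseteq W_{(1+\omega)\epsilon}$ and $\operatorname{vol}(\Sigma_\epsilon)\le(1+\omega)^\gamma\operatorname{vol}(W_\epsilon)$.*

*Proof* Let $(\bar x,\bar\eta,\bar v)$ be a saddle point, and put $H:=\sum_t\bar\eta_th_t(\cdot,\bar v_t)$. Then $H\le0$ on $F$. The second saddle relation with $\eta=0$ gives an index $j$ with $H(\bar x)\ge-\bar\epsilon_j$. For each $x\in F$, the first relation gives an index $i$ with

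$$f_i(x)-\bar\mu_ig_i(x)\ge H(\bar x)-H(x)\ge-\bar\epsilon_j\ge-\omega\epsilon_ig_i(x).$$

Thus $r_i(x)\ge r_i(\bar x)-(1+\omega)\epsilon_i$. This proves the inclusion, and (1) gives the volume bound. □

For affine $f_i$, $g_i=1$ and equal tolerances, Theorem 3.2 turns this into $\operatorname{vol}(\Sigma_\epsilon)\le2^n\operatorname{vol}(W_\epsilon)$. Equality can occur.

**Example 5.1** Let $C$ be the pyramid $P$ of Example 3.1 and let $h_t(x,v_t)=-x_n$ for all $t$. Take $p=1$, $f_1(x)=2x_n$, $g_1=1$ and $0<\epsilon\le1$. Then $F=P$ and $W_\epsilon=P\cap\{x_n\le\epsilon/2\}$.

If $\sum_t\bar\eta_t=1$, then $L_{\bar\mu}(x,\bar\eta,\bar v)=x_n-\bar\mu$, and both saddle relations hold whenever $\bar x_n\le\epsilon$. Hence $\Sigma_\epsilon=W_{2\epsilon}$ and $\operatorname{vol}(\Sigma_\epsilon)=2^n\operatorname{vol}(W_\epsilon)$. In particular, the inclusion $\Sigma_\epsilon\subseteq W_\epsilon$ stated in [2, Theorem 4.4] does not hold in general; the tolerance has to be enlarged.

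Our last application uses (1) for $\lambda$ close to $1$.

**Corollary 5.2** *Assume* (A), *let $\gamma$ be a growth exponent of* (UMFP), *and let $0<\delta<1/2$. Let $\tilde r_i$ be arbitrary functions with $|\tilde r_i-r_i|\le\delta\epsilon_i$ on $F$, and let $\widetilde W_\epsilon$ be their set of $\epsilon$-weakly efficient points in $F$. Then*

$$\operatorname{vol}(\widetilde W_\epsilon\,\triangle\,W_\epsilon)\le\big((1+2\delta)^\gamma-(1-2\delta)^\gamma\big)\operatorname{vol}(W_\epsilon).$$

*Proof* Both sets contain $W_{(1-2\delta)\epsilon}$ and are contained in $W_{(1+2\delta)\epsilon}$. By (1), the volume of the smaller set is at least $(1-2\delta)^\gamma\operatorname{vol}(W_\epsilon)$, and that of the larger set is at most $(1+2\delta)^\gamma\operatorname{vol}(W_\epsilon)$. □

## 6 Conclusions

When the robust feasible set is a convex body and the data are balanced, the volume of the robust $\epsilon$-weakly efficient set grows at most like a power of the tolerance. The exponent does not depend on the number of objectives or constraints. Its optimal value is $\kappa n$ for linear fractional problems. For convex polynomial objectives of degree $d$ in dimension $n\ge2$, it is of order $nd^2$ up to logarithms in $d$. For general convex objectives, no uniform exponent exists.

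Three questions remain open. We have not removed the logarithms in Theorem 4.1. We do not know whether $\kappa^2$ can be replaced by $\kappa$ in Theorem 3.1. Finally, Theorem 4.1 does not exclude the weaker inequality $\operatorname{vol}(W_{2\epsilon})\le K(n,\kappa)\operatorname{vol}(W_\epsilon)$ for all data satisfying (A), and we have neither proved nor disproved it.
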